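\documentclass[pre,onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\title{Inverse Freezing and a Glass--Glass Transition in the Ghatak--Sherrington Model under a Random Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study rigorously how a Gaussian random field of width $\Delta$ changes inverse freezing in the Ghatak--Sherrington model, the fully frustrated limit of the spin-1 Hopfield model. Phases are identified through the Parisi measure. For weak fields and low temperatures, a first order line between a dense glass and a dilute phase reaches $T=0$. The dilute phase is a paramagnet above an exponentially small temperature, computed to leading order, and a second glass below it. Wherever it is a paramagnet, the dense glass has the larger entropy, so inverse freezing survives. On the other hand, for every fixed $\Delta>0$ and positive crystal field, all phases have entropy $\sigma T^2+o(T^2)$ with one and the same constant $\sigma$. Thus any nonzero field cancels the $T^3$ term of the latent heat. Finally, when $\Delta$ is at least the coupling strength, there is no first order transition at any temperature.
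\end{abstract}

\maketitle

\section{Introduction}

Random bonds (RBs) and random fields (RFs) act very differently on a spin system, since only the former create frustration. Their competition is especially visible in inverse freezing (IF), where heating turns a paramagnet into a glass of higher entropy \cite{SS}. The standard example is the spin-1 glass of Ghatak and Sherrington (GS) \cite{GS}. Its first order line was found to be reentrant in the numerical solution of the full replica-symmetry-breaking (RSB) equations \cite{CL}.

Morais \emph{et al.}\ asked what an RF does to this phenomenon, first in the GS model \cite{M12} and then in the spin-1 Hopfield model \cite{M14}, where a load parameter $a$ tunes the frustration. Using one step of RSB, they found that the RF tends to suppress the reentrance. They also noticed that it raises the entropy of the paramagnet considerably, while that of the glass hardly moves. These findings leave a basic question open. An arbitrarily weak Gaussian RF gives the paramagnet an entropy linear in $T$, whereas the entropy of a mean-field glass is expected to be quadratic \cite{TAP}. Does IF survive, and what becomes of the transition as $T\to0$? A one-step solution cannot decide this, because the answer depends on the exact $T^2$ coefficient.

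The goal of this work is to answer these questions for the GS model, that is, for $a=\infty$. We prove that in a weak field and at low temperature the transition is an IF along the whole boundary between the dense glass and the paramagnet. Before the entropy of the paramagnet can catch up with that of the glass, the paramagnet itself freezes. The line then continues to $T=0$ as a transition between two glasses, whose entropies agree to order $T^2$. We also prove that a strong field removes every first order transition.

The mathematical starting point is the Parisi formula for general spins \cite{Pan05,Chen23}. For the Ising spin glass, Lopatto proved that the Parisi measure is supported on an interval \cite{Lop,Lop2}, and Chen bounded the distance of its endpoint from one by multiples of $T^2$ \cite{Chen26}. We use Lopatto's shape inequalities and adapt his crossing argument. The exact coefficient is governed by a thin layer of overlaps near the top of the Parisi measure. Pankov derived the scaling form of this layer nonrigorously for Ising spins \cite{Pankov}, and its insensitivity to fields was anticipated in Refs.~\cite{PT,MP}. Our main technical step shows that both spin-1 glasses converge to the same layer. It rests on a variant of the Lasry--Lions monotonicity identity \cite{LL}.

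Section II defines the model and its states. Section III states and discusses the results, and Sec.~IV concludes. The proofs are given in the Appendices.

\section{Model}

We consider the Hamiltonian
\begin{equation}
H=-\frac{J}{\sqrt N}\sum_{i<j}g_{ij}S_iS_j+D\sum_iS_i^2-\sum_ih_iS_i,\qquad S_i\in\{0,\pm1\}.
\end{equation}
The variables $g_{ij}$ and $h_i/\Delta$ are independent standard Gaussians, $\Delta>0$, and we set $J=1$. Let $\beta=1/T$, and let $F=\lim_N(T/N)\E\log Z_N$ be minus the free energy. With $\varrho=N^{-1}\sum_iS_i^2$, put
\begin{equation}\label{Fu}
F_u=\lim_{N\to\infty}\frac TN\,\E\log\sum_Se^{-\beta H-N\beta^2(\varrho-u)^2/4},
\qquad\text{so that}\qquad F=\max_uF_u .
\end{equation}

For a probability measure $\zeta$ on $[0,q]$, let $\gamma(t)=\beta\zeta([0,t])$ and solve
\begin{equation}\label{pde}
\Phi_t+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\qquad
\Phi(q,x)=T\log\sum_{S}e^{\beta(xS-DS^2)+\beta^2(u-q)S^2/2}.
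\end{equation}
The Parisi formula with self-overlap correction (Ref.~\cite{Chen23}, Theorem 1.1 and Remark 1.3, with covariance $\beta^2(t^2/2+\Delta^2t)$) states that
\begin{equation}\label{parisi}
F_u=\min_\zeta\mathcal P(u,\zeta),\qquad
\mathcal P(u,\zeta)=\E\,\Phi(0,h)-\frac12\int_0^qt\gamma\,dt-\frac\beta4(u^2-q^2).
\end{equation}
The functional does not depend on the choice of $q\ge\max\operatorname{supp}\zeta$. From now on $q=\max\operatorname{supp}\zeta$.

A \emph{state} is a pair $(u,\zeta)$ in which $u$ is a critical point of $u\mapsto F_u$ and $\zeta$ attains the minimum in Eq.~(\ref{parisi}). It is an \emph{equilibrium state} if $F_u=F$. As in Ref.~\cite{M14}, a state is a \emph{paramagnet} if it is replica symmetric, meaning that $\zeta$ is a point mass. Otherwise it is a \emph{glass}. Its entropy is $s=\partial_TF_u$. The one-sided derivatives of $F$ in $T$ and $D$ are the extreme values of $s$ and $-u$ over the equilibrium states.

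For a state we have $q<u$, as shown in Lemma \ref{basic}. We extend $\Phi$ to $t\le u$ with $\gamma=\beta$ on $[q,u]$, and write $m=\Phi_x$ and $C=\Phi_{xx}$. The local field solves
\[
dX_t=\gamma m\,dt+dB_t,\qquad X_0=h .
\]
Given $X_u$, draw a spin $S$ with weights $e^{\beta(X_uS-DS^2)}$. Let $\mathcal V(t,x)$ be the variance of $S$ given $X_t=x$, and let $\mathcal S(x)$ be its entropy given $X_q=x$. Finally, put
\[
\Gamma(t)=\E\,m(t,X_t)^2,\qquad \chi(t)=\int_t^u\gamma .
\]

\begin{lemma}\label{basic}
The function $F_u$ is $C^1$ in $(T,D,u)$. For every state, $u=\E S^2=-\partial_DF_u$, $\operatorname{supp}\zeta\subset(0,u)$, and
\begin{equation}\label{entropy}
s=\E\,\mathcal S(X_q)-\tfrac14\beta^2(u-q)^2 .
\end{equation}
For $0\le t\le u$,
\begin{equation}\label{ids}
\Gamma'=\E C^2,\qquad 0<C\le\beta\mathcal V,\qquad \E C=\chi+\gamma\,(t-\Gamma).
\end{equation}
For $t\in\operatorname{supp}\zeta$,
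\begin{equation}\label{opt}
\Gamma(t)=t,\qquad \Gamma'(t)\le1,\qquad \int_t^u(t'-\Gamma(t'))\,dt'\ge0 .
\end{equation}
The density of $X_t$ at $x$ is at most the supremum of the $N(0,\Delta^2+t)$ density within distance $\chi(0)$ of $x$.
\end{lemma}

\section{Results and Discussion}

The temperature scale created by a weak field is
\begin{equation}\label{Tf}
T_f=T_f(D,\Delta)=\frac{e^{-D^2/2\Delta^2}}{3\sqrt{2\pi}\,\Delta}.
\end{equation}
All three theorems below concern $\Delta>0$. The number $\sigma$ is an absolute constant, defined in Eq.~(\ref{sigma}), and we prove that
\begin{equation}\label{key}
\sigma>2\pi^2-9 .
\end{equation}

\begin{theorem}[Weak field]\label{weak}
There are absolute constants $u_0,c_0>0$ and $D_2>1/4$ with the following property. For each sufficiently small $\varepsilon>0$ there are $T_1,\Delta_0>0$ such that the following hold for $\Delta\le\Delta_0$, $0<T\le T_1$ and $1/4\le D\le D_2$.

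(a) There is a Lipschitz first order line $D_c(T)\in(1/4,D_2)$. Equilibrium states are dense ($u>3u_0$) for $D<D_c$ and dilute ($u<u_0$) for $D>D_c$. Both kinds coexist at $D=D_c$.

(b) Dense states are glasses, and their entropy satisfies $|s^+-\sigma T^2|\le\varepsilon T^2$.

(c) Dilute states are paramagnets if $T\ge(1+\varepsilon)T_f$ and glasses if $T\le(1-\varepsilon)T_f$. The entropy of a dilute paramagnet satisfies
\begin{equation}\label{dil}
|s^--(2\pi^2T_fT-9T_f^2)|\le\varepsilon T^2 .
\end{equation}

(d) Whenever a dense state coexists with a dilute paramagnet, $s^+-s^-\ge c_0T^2$. Moreover, $D_c'(T)\ge c_0T^2$ almost everywhere on the part of the line where $T\ge(1+\varepsilon)T_f$.

(e) For every $D$ in a nonempty open interval there is $T_i\in(T_1/2,T_1)$ such that the system is a dilute glass for $T\le(1-\varepsilon)T_f$, a paramagnet for $(1+\varepsilon)T_f\le T<T_i$, and a dense glass for $T_i<T\le T_1$. It is a paramagnet again for $T>1$.
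\end{theorem}

\begin{theorem}[Cancellation of the latent heat]\label{univ}
Fix $c>0$. As $T\to0$, uniformly over $c\le D\le1/c$, $\Delta\le1/c$ and all states with $u+\Delta^2\ge c$, the state is a glass and
\begin{equation}
s=\sigma T^2+o(T^2).
\end{equation}
In particular, for fixed $\Delta>0$ and $D$ in a compact subset of $(0,\infty)$, every first order transition has latent heat $o(T^3)$. The line of Theorem \ref{weak} satisfies $D_c(T)=D_c(0^+)+o(T^3)$.
\end{theorem}

\begin{theorem}[Strong field]\label{strong}
If $\Delta\ge1$, then $u\mapsto F_u$ has exactly one critical point for every $T>0$ and every real $D$. Hence $F$ is $C^1$ in $(T,D)$, and there is no first order transition.
\end{theorem}

Along the boundary between the dense glass and the paramagnet, Theorem \ref{weak} gives the entropy jump
\begin{equation}\label{jump}
s^+-s^-=\sigma T^2-2\pi^2T_fT+9T_f^2+o(T^2)\qquad(T,\Delta\to0).
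\end{equation}
The linear term is the entropy that the RF gives to the paramagnet. It works against IF, in agreement with Refs.~\cite{M12,M14}. However, the paramagnet ceases to exist at $T\simeq T_f$, where Eq.~(\ref{jump}) equals $(\sigma-2\pi^2+9)T_f^2$. Thus the survival of IF is exactly the inequality (\ref{key}). The margin is narrow. We have $2\pi^2-9=10.739\ldots$, while numerical work on the Ising layer \cite{CR,Pankov} indicates $\sigma\approx11.5$. No numerical value of $\sigma$ is used in the proofs.

Below $T_f$ the same line separates two different glasses. The occupation $u$ still jumps by an amount of order one, but the leading entropies become equal as $T\to0$. The limits $T\to0$ and $\Delta\to0$ therefore do not commute. The ratio $(s^+-s^-)/T^2$ tends to $\sigma$ if $\Delta\to0$ is taken first, and to zero if $T\to0$ is taken first.

The reason for this cancellation is marginal stability. At low temperature the entropy is carried by spins whose local field is close to a threshold $\pm D$, where they hesitate between $S=0$ and $S=\pm1$. The RF controls how many such spins there would be without interactions. The RBs then deplete them until the glass is marginally stable, and this erases the dependence on $\Delta$, $D$ and $u$. This gives a precise form, for $a=\infty$, to the observation in Ref.~\cite{M14} that the entropy of the glass is insensitive to the field.

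\section{Conclusion}

A weak Gaussian RF does not destroy IF in the GS model. At low temperature the transition remains inverse wherever one of the two phases is a paramagnet. The field cuts this boundary off near the temperature (\ref{Tf}) by creating a second glass, and it cancels the leading latent heat between the two glasses. A field with $\Delta\ge J$ removes all first order transitions.

Three questions are not settled here. We do not determine the sign of the remaining $o(T^3)$ latent heat between the two glasses. We do not locate the value of $\Delta$ at which the first order line disappears. Finally, our proofs do not cover Hebb couplings at finite load $a$.

\appendix

\section{The variational formula and strong fields}

Throughout the Appendices, $M$ and $c$ denote positive constants that may change from line to line. The symbols $\lesssim$ and $\asymp$ denote comparison up to such constants.

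\medskip\noindent\emph{Proof of Lemma \ref{basic}.}
By Eq.~(\ref{Fu}), $\beta F_u$ is locally semiconvex in $(\beta,D,u)$. By Eq.~(\ref{parisi}), it is touched from above at every point by a differentiable function. It is therefore $C^1$, and its gradient can be computed at fixed $\zeta$. In particular $\partial_uF_u=\beta(\E S^2-u)/2$ and $\partial_DF_u=-\E S^2$.

It\^o's formula gives $dm=C\,dB$, and shows that $C$ and $\mathcal V$ have drifts $-\gamma C^2$ and $-C^2$. The first variation of $\mathcal P$ is $\frac12\int\delta\gamma\,(\Gamma-t)\,dt$. Hence, as in Refs.~\cite{AC,JT}, $\zeta$ is supported on the maxima of $t\mapsto\int_0^t(\Gamma(t')-t')\,dt'$. Since $0<\Gamma<\E S^2$, these maxima lie in $(0,u)$, and Eq.~(\ref{opt}) follows. We also obtain $\int_0^q\gamma(\Gamma-t)\,dt=0$. So the dependence of $\gamma$ on $T$ does not contribute to $\partial_T\mathcal P$, and the other terms give Eq.~(\ref{entropy}).

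At $t=u$ we have $C=\beta\mathcal V$. Comparing drifts gives $C\le\beta\mathcal V$ at earlier times. The two sides of the last identity in Eq.~(\ref{ids}) agree at $t=u$. They have the same derivative, because $t=\Gamma$ on the support of $d\gamma$.

Finally, regard $h$ as a Brownian increment on $[-\Delta^2,0]$, where $\gamma=0$. Condition on the bridge of the whole Brownian path, and let $z=h+B_t$ be its endpoint. The drift is increasing in $x$, so $\partial X_t/\partial z\ge1$. Also $|X_t-z|\le\chi(0)$. This gives the density bound.\done

\noindent\emph{Proof of Theorem \ref{strong}.}
Take a state, and put $t_0=\min\operatorname{supp}\zeta>0$ and $\Psi(x,D)=\Phi(t_0,x)$. For small real $\delta$, translate $\zeta$ by $\delta$ and replace $u$ by $u+\delta+T\kappa$, with $\kappa=3\delta/2$. The first term of $\mathcal P$ becomes
\[
\E\,\Psi\big(\sqrt{\Delta^2+t_0+\delta}\;z,\;D-\kappa/2\big),
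\]
where $z$ is a standard Gaussian. The first order change of $\mathcal P$ vanishes, since $\mathcal P$ touches $F_u$ at a critical point. The second order change is
\begin{equation}\label{second}
\frac{\delta^2}8\E\Psi_{xxxx}-\frac{\delta\kappa}4\E\Psi_{xxD}+\frac{\kappa^2}8\E\Psi_{DD}-\frac{\delta\kappa}2-\frac{T\kappa^2}4 .
\end{equation}

Let $w=-\Phi_D=\E[S^2|X_t=x]$. Then
\[
\Phi_{DD}=\E\Big[\int\gamma w_x^2+\beta\Var(S^2|X_u)\Big],\qquad
\Phi_{xx}=\E\Big[\int\gamma C^2+\beta\Var(S|X_u)\Big].
\]
The functions $S\pm S^2$ are nondecreasing on $\{0,\pm1\}$, and the law of $S$ is stochastically increasing in $x$. Hence $|w_x|\le C$. Also $\Var S^2=\Var|S|\le\Var S$. Thus $\Psi_{DD}\le\Psi_{xx}$.

Now use $\Delta\ge1$, $|\Psi_x|\le1$ and $|\Psi_D+\frac12|\le\frac12$. Gaussian integration by parts gives
\[
|\E\Psi_{xxxx}|\le\E|z^3-3z|<1.52,\qquad
|\E\Psi_{xxD}|\le\tfrac12\E|z^2-1|<0.71,\qquad
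\E\Psi_{xx}\le\E|z|<0.8 .
\]
So Eq.~(\ref{second}) is at most $-0.06\,\delta^2$. Every critical point of $F_u$ is therefore a strict local maximum, and a $C^1$ function has at most one critical point of this kind unless it also has a local minimum.\done

\section{Weak fields}

We prove Theorem \ref{weak}, using Theorem \ref{univ} and Eq.~(\ref{key}), which are established independently below.

\medskip\noindent\emph{The first order line.}
Let $e_N(r)$ be the expected maximum of $N^{-3/2}\sum_{i<j}g_{ij}S_iS_j$ over configurations with $\varrho=r$. A union bound gives $e_N(r)\le Mr^{3/2}\sqrt{\log(e/r)}$. Choosing the spins greedily, one at a time, gives $\liminf e_N(1)>1/2$. By Gaussian concentration,
\[
F_u=\max_r\big[e_N(r)-Dr-\beta(r-u)^2/4\big]+O(T+\Delta)+o_N(1).
\]
Choose $u_0$ so small that $e_N(r)\le r/8$ for $r\le4u_0$. For $D\ge1/4$ and small $T,\Delta$, we then have $F_u\le-c$ on $[u_0,3u_0]$. The empty configuration gives $F_0\ge0$.

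Put $F^-=\max_{u\le2u_0}F_u$ and $F^+=\max_{u\ge2u_0}F_u$. Then $0\le F^-\le O(T+\Delta)$. At $D=1/4$ we have $F^+\ge1/4-O(T+\Delta)$, and at a sufficiently large absolute constant $D_2$ we have $F^+<0$. Near any zero of $F^+-F^-$, both maxima are attained at states, so the difference has slope at most $-2u_0$ in $D$. There is thus a unique zero $D_c(T)$, and it is locally Lipschitz.

For coexisting states $u^\pm$, the functions $F_{u^\pm}(\cdot,D_c(\cdot))$ touch $F(\cdot,D_c(\cdot))$ from below. This gives the Clausius--Clapeyron relation
\begin{equation}\label{CC}
D_c'(T)=\frac{s^+-s^-}{u^+-u^-}\quad\text{almost everywhere}.
\end{equation}
Equilibrium entropies lie in $[0,\log3]$, so $D_c$ is Lipschitz with an absolute constant. This proves (a). Part (b) is Theorem \ref{univ}.

\medskip\noindent\emph{Dilute states are exponentially dilute.}
Take a state with $u\le u_0$, and write $\chi=\chi(0)$. By Eq.~(\ref{opt}), $\int_0^u\gamma(t-\Gamma)\,dt\ge0$. Since $\gamma$ is nondecreasing, Eq.~(\ref{ids}) gives
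\[
\frac{u\chi}2\le\int_0^ut\gamma\,dt\le\int_0^u\E C\,dt=\E[SB_u]\le Mu^{3/2}\sqrt{\log(e/u)} .
\]
The last step uses that $S\ne0$ with probability $u$. For small $u_0$ we obtain $\chi\le D/4$. Since $|X_u-h-B_u|\le\chi$,
\[
u\le\mathbb P(|h+B_u|>D/2)+2e^{-\beta D/4}\le M\big(e^{-c/\Delta^2}+e^{-c/u}+e^{-c/T}\big).
\]
Decreasing $u_0$ absorbs the middle term, so
\begin{equation}\label{usmall}
u\le M\big(e^{-c/\Delta^2}+e^{-c/T}\big).
\end{equation}
Below, $o(1)$ refers to $T,\Delta\to0$. By Eq.~(\ref{opt}), a state is a paramagnet whenever $\Gamma'<1$ on $[0,u]$.

\medskip\noindent\emph{The range $T\ge\Delta^3$.}
Here $u$ and $T_f$ are $O(e^{-cT^{-2/3}})$. Thus $\Gamma'\le\beta^2\E\mathcal V\le\beta^2u<1$, and the state is a paramagnet. Moreover $\E\mathcal S\le M\sqrt u$, so $s=o(T^2)$. This proves (c) in this range.

\medskip\noindent\emph{The range $T<\Delta^3$.}
Here $u,\chi\le Me^{-c/\Delta^2}$. Consider the two windows $|x\mp D|\le\Delta^{5/2}$. Within distance $\chi$ of them, the $N(0,\Delta^2+t)$ density is $3T_f(1+o(1))$ for all $t\le u$. Also $\Delta^{5/2}/T\ge T^{-1/6}$.

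Suppose that the state is a paramagnet. Then $X_q$ has exactly this Gaussian law, and $C=\beta\mathcal V$ at $t=q$. Outside the windows, $\mathcal V$ and $\mathcal S$ are $O(e^{-cT^{-1/6}})$ at this time. Inside them, up to an error of the same size, $S$ is a two-valued variable with log-odds $y=\beta(|x|-D+\chi/2)$. For such a variable, the integrals over $y\in\mathbb R$ of the variance, its square and the entropy are $1$, $1/6$ and $\pi^2/3$. Therefore
\[
\Gamma'(q)=(1+o(1))\frac{T_f}T+o(1),
\]
\[
\beta(u-q)=6T_f(1+o(1))+o(T),\qquad
\E\mathcal S=2\pi^2T_fT(1+o(1))+o(T^2).
\]
The condition $\Gamma'(q)\le1$ forces $T\ge(1-o(1))T_f$. Equation (\ref{entropy}) then gives Eq.~(\ref{dil}).

Conversely, let $T\ge(1+\varepsilon)T_f$, so that $T\ge e^{-M/\Delta^2}$. Outside the windows, for all $t\le u$,
\[
\mathcal V\le M\big(e^{-cT^{-1/6}}+e^{-c\Delta^5/u}\big)=o(T).
\]
In the window at $D$ the value $S=-1$ has conditional probability $o(1)$, so $\mathcal V\le m(1-m)+o(1)$. The other window is symmetric. Use $C\le\beta\mathcal V$, the substitution $dm=C\,dx$ and the density bound of Lemma \ref{basic}:
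\[
\Gamma'(t)\le o(1)+6\beta T_f\Big[\int_0^1m(1-m)\,dm+o(1)\Big]=(1+o(1))\frac{T_f}T+o(1)<1 .
\]
This completes (c).

\medskip\noindent\emph{Consequences.}
The function $2\pi^2y-9y^2$ increases on $[0,1]$. For a dilute paramagnet, (c) therefore gives $s^-\le(2\pi^2-9+O(\varepsilon))T^2$. Part (d) follows from (b) and Eqs.~(\ref{key}) and (\ref{CC}).

Put $\bar T=2T_f(1/4,\Delta)$. The function $D_c$ varies by $O(\bar T)$ on $(0,\bar T]$, and $D_c'\ge c_0T^2$ on $[\bar T,T_1]$. For $\Delta_0$ small enough, every $D\in(D_c(T_1/2),D_c(T_1))$ is thus crossed by the line exactly once. For $T>1$ we have $\Gamma'\le\beta^2<1$. This proves (e).\done

\section{The boundary layer}\label{appC}

Let $\theta\ge0$. Let $\gamma(\tau)$ be nonincreasing on $(0,\infty)$ and integrable at zero, with $0\le\gamma\le1/\theta$. Consider the Ising equations in reversed time,
\begin{equation}\label{layer}
\Phi_\tau=\tfrac12(\Phi_{xx}+\gamma\Phi_x^2),\qquad
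\Phi(0,x)=\theta\log\big(2\cosh(x/\theta)\big),\qquad
-P_\tau=\tfrac12P_{xx}-\gamma(mP)_x .
\end{equation}
Here $\Phi(0,x)=|x|$ if $\theta=0$, and $P$ is positive and even. Again $m=\Phi_x$ and $C=\Phi_{xx}$.

We use $m$ as the space variable, so that $\partial_x=C\partial_m$. By parity we restrict to $0\le m<1$, and unmarked integrals are over this range with respect to $dm$. Put $A=C(\tau,0)$, $\ell=\theta+\sqrt\tau$, and
\[
n=-C_m,\quad K=-\tfrac12C_{mm}-\gamma,\quad R=CK,\quad U=CP,
\]
\[
p=P_x/P,\quad\varpi=\gamma m-p,\quad b=n-p .
\]
With time derivatives taken at fixed $m$, Eq.~(\ref{layer}) becomes
\begin{equation}\label{meq}
C_\tau=-RC,\qquad (P/C)_\tau=-\tfrac12U_{mm},\qquad P_\tau=-\tfrac12(pU)_m+\gamma U .
\end{equation}

Lopatto proved that for every such $\gamma$
\begin{equation}\label{shape}
K\ge0,\qquad R_m\le nK/2 .
\end{equation}
This is Proposition 3.1 of Ref.~\cite{Lop}, where the two inequalities read $Q\ge0$ and $H_x\ge0$. The cases $\theta=0$ and $\gamma=0$ follow by approximation.

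By Eq.~(\ref{shape}), $C$ is concave, $n\ge2\gamma m$, and $C\ge\max\{\gamma(1-m^2),A(1-m)\}$. Also $KC^{3/2}$ is nonincreasing. Since $n^2=4\int_C^A(K+\gamma)\,dC$, we have, locally uniformly in $\tau>0$,
\begin{equation}\label{edge}
n\lesssim C^{-1/4},\qquad C\lesssim(1-m)^{4/5}.
\end{equation}

We shall need a comparison principle. For two functions $\gamma_1,\gamma_2$ and the same $\theta$,
\begin{equation}\label{comp}
\gamma_1\le\lambda\gamma_2\ \text{ on }(0,\tau],\quad\lambda\ge1
\quad\Longrightarrow\quad C_1(\tau,m)\le\lambda C_2(\tau,m).
\end{equation}
Indeed, $\lambda C_2$ is a supersolution of the equation for $C_1$, because $(\lambda^2-1)K_2+\lambda(\lambda\gamma_2-\gamma_1)\ge0$. For $\theta>0$ this equation, written for $\log[C/(1-m^2)]$ as a function of $\operatorname{artanh}m$, is uniformly parabolic with bounded coefficients on bounded time intervals. The case $\theta=0$ is a limit. Taking $\gamma_1=0$ shows that $A\gtrsim1/\ell$.

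Assume from now on that $0\le p\le\gamma m$. Then
\begin{equation}\label{Pmono}
P\text{ is nondecreasing},\qquad P\sqrt{1-m^2}\text{ and }P\sqrt C\text{ are nonincreasing}.
\end{equation}
Define $G(\tau)=\int_{\mathbb R}(1-m^2)P\,dx$ and $V=n^2-2\gamma C$. We have
\begin{equation}\label{nCU}
U_m=-bP,\qquad (nCU)_m=(2R-nb-V)\,U .
\end{equation}
Integrating Eq.~(\ref{meq}) by parts, with boundary terms controlled by Eqs.~(\ref{edge}) and (\ref{Pmono}), gives
\begin{equation}\label{G}
G'=2\int U,\qquad -\tfrac12G''=\int VU=\int(2R-nb)\,U .
\end{equation}
In particular $G''>0$ as long as $\gamma=1/\theta$, since then $K\equiv0$.

The next lemma is Lopatto's crossing property, adapted to flat initial data.

\begin{lemma}\label{cross}
Let $\theta>0$, and let $P$ solve Eq.~(\ref{layer}) for $\tau\le\tau_1$ with $P(\tau_1,\cdot)=1$. Then $0\le p\le\gamma m$. On any interval where $\gamma$ is constant, $G'$ has no interior local maximum.
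\end{lemma}

\noindent\emph{Proof.}
Let a dot denote $-\partial_\tau$. At fixed $x$,
\[
\dot p=\tfrac12p_{xx}+(p-\gamma m)p_x-\gamma Cp+\gamma nC,\qquad
\dot\varpi=\tfrac12\varpi_{xx}-\varpi\varpi_x+m\dot\gamma .
\]
Here $\dot\gamma\ge0$, and $m$ is nonnegative, increasing and concave for $x\ge0$. For step functions $\gamma$, the maximum principle gives $p,\varpi,\varpi_x\ge0$ and $\varpi_{xx}\le0$ on $x\ge0$. These inequalities pass to general $\gamma$ by approximation.

Now let $\gamma$ be constant, and suppose that $\int VU=0$ at some time. We show that $G'''>0$ there. The function $V$ is increasing, so $\mathcal A(m)=\int_m^1VU$ is positive on $(0,1)$ and vanishes at both ends.

Put $r=n-2\gamma m$, so that $r_m=2K$ and $b=\gamma m+r+\varpi$. The function $\mathcal B=nCU-\mathcal A$ also vanishes at both ends, and $\mathcal B_m=(2R-nb)U$ by Eq.~(\ref{nCU}). By Eq.~(\ref{shape}), $(2R-nb)_m\le nK-2nK\le0$. Hence $\mathcal B\ge0$.

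At fixed $m$, Eq.~(\ref{meq}) gives
\[
\dot V=-2nCR_m+n^2R+RV,
\]
\[
\dot U/U=R+\tfrac12\big(-\gamma C-\gamma^2m^2-\gamma mr+\varpi r+\varpi^2-\varpi_x\big).
\]
Therefore $(\dot U/U)_m\ge R_m-pK$. Since $\int\phi\,VU=\int\phi_m\mathcal A$ for any function $\phi$,
\[
\tfrac12G'''=\int(\dot VU+V\dot U)\ge\int\big[\mathcal B\,(nK-2R_m)+\mathcal A\,bK\big].
\]
The right side is positive unless $K\equiv0$, which Eq.~(\ref{G}) excludes.\done

A \emph{layer} at temperature $\theta$ is a solution $(\gamma,P)$ of Eq.~(\ref{layer}) on $\tau>0$ such that $0\le p\le\gamma m$ and, for some $\tau_0\ge0$,
\begin{equation}\label{marg}
G=\tau\ \text{ for }\tau\ge\tau_0,\qquad
\gamma=1/\theta\ \text{ and }\ G\ge\tau\ \text{ for }\tau<\tau_0 .
\end{equation}
If $\theta=0$ we require $\tau_0=0$. The number $\tau_0$ is determined by the layer, because $G''>0$ while $\gamma=1/\theta$. The rescaling
\[
(\gamma,P)\mapsto\big(\epsilon\gamma(\epsilon^2\tau),\;\epsilon^{-1}P(\epsilon^2\tau,\epsilon x)\big)
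\]
maps layers at temperature $\theta$ to layers at temperature $\theta/\epsilon$.

\begin{lemma}\label{bounds}
For every layer, with absolute constants, $\theta^2\le\tau_0\le2\theta^2$ and $\gamma\asymp A\asymp1/P(\tau,0)\asymp1/\ell$. Moreover, for $\tau\ge\tau_0$,
\begin{equation}\label{a2}
C\ge\alpha(1-m^2)\ \text{ with }\alpha>0\quad\Longrightarrow\quad\alpha^2\tau\le2 .
\end{equation}
Sequences of layers with bounded $\theta$ have subsequences converging locally smoothly in $x$ to a layer.
\end{lemma}

\noindent\emph{Proof.}
By Eq.~(\ref{Pmono}), $\int(1-m^2)P\ge\frac12\int P$. Hence $1=G'\ge\alpha\int P$, while $\tau=G\le2\alpha^{-1}\int P$. This proves Eq.~(\ref{a2}). It gives $\gamma\le\sqrt{2/\tau}$ and $\tau_0\le2\theta^2$.

On $[0,\tau_0]$ we have $C=(1-m^2)/\theta$, so $0\le G'\le G/\theta^2$. Thus $\tau_0\ge\theta^2$, and $G\asymp\ell^2$ for all $\tau$. Since $\gamma\lesssim1/\ell$, parabolic estimates give $|\partial_x^k\Phi|\lesssim\ell^{1-k}$ for $k\ge1$. In particular $A\asymp1/\ell$. By Eq.~(\ref{Pmono}), $G\asymp P(\tau,0)/A$, so $P(\tau,0)\asymp\ell$.

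For $\tau>\tau_0$, Eq.~(\ref{G}) gives
\[
\gamma=\frac{\int n^2CP}{2\int C^2P}\ge\frac{(4/9)A^3}{\pi A^2}.
\]
This formula also shows that $\gamma$ is continuous there. Compactness follows from Helly's theorem and parabolic estimates. The limit satisfies Eq.~(\ref{marg}) by dominated convergence.\done

\section{Uniqueness of the layer}\label{appD}

\begin{lemma}\label{unique}
There is at most one layer at temperature $\theta=1$.
\end{lemma}

The proof compares two layers through a quantity that is bounded but, unless it vanishes, grows like a power of $\tau$. The growth comes from the following spectral gap.

\begin{lemma}\label{gap}
For a layer with $\theta=0$, at $\tau=1$,
\begin{equation}\label{poinc}
\int C^2k_m^2\,m^2P\ \ge\ 1.51\,\inf_{c\in\mathbb R}\int(k-c)^2m^2P
\end{equation}
for every locally absolutely continuous function $k$.
\end{lemma}

\noindent\emph{Proof.}
Put $\gamma=\gamma(1)$. By Eq.~(\ref{comp}), $C\ge\tilde C$, where $\tilde C$ is the solution with this constant value of $\gamma$. That solution is explicit. In this proof $x$ denotes its field coordinate, so $dm=\tilde C\,dx$.

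Let $\varphi$ and $\mathcal N$ be the standard normal density and distribution function. The function $\lambda=\varphi/\mathcal N$ is convex, with $-1<\lambda'<0$ \cite{Sampford}. Hence $H(x)=\frac12[\lambda(\gamma+x)+\lambda(\gamma-x)]$ increases for $x\ge0$. The Cole--Hopf solution $\psi=\E e^{\gamma|x+z|}$, with $z$ a standard Gaussian, gives
\[
m=\tanh\xi,\qquad \xi=\gamma x+\tfrac12\log\frac{\mathcal N(\gamma+x)}{\mathcal N(\gamma-x)},
\]
\[
\tilde C=(\gamma+H)(1-m^2),\qquad \tilde C\psi=2\varphi(x)\,(1+\gamma/H).
\]
Thus $C\ge A_\gamma(1-m^2)$ with $A_\gamma=\gamma+\lambda(\gamma)$. By Eq.~(\ref{a2}), $A_\gamma^2\le2$, so $\gamma<1.2$.

Put $x_0=\sqrt5/2$, $\xi_0=\xi(x_0)$ and $m_0=\tanh\xi_0$. We may assume $k(m_0)=0$. We prove the inequality with $c=0$ separately on each side of $m_0$.

On $(0,m_0)$, the Cauchy--Schwarz inequality and the monotonicity of $P$ give
\[
\frac{\int_0^{m_0}k^2m^2P}{\int_0^{m_0}C^2k_m^2m^2P}
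\le\int_0^{m_0}\frac{m\,dm}{3A_\gamma^2(1-m^2)^2}=\frac{\sinh^2\xi_0}{6A_\gamma^2}.
\]
Both $A_\gamma$ and $\xi_0$ increase with $\gamma$, since $\lambda'>-1$. Evaluating them at the endpoints of four intervals gives
\[
\begin{array}{c|cccc}
\gamma&[0,0.5]&[0.5,0.8]&[0.8,1]&[1,1.2]\\ \hline
A_\gamma\ge&0.79&1.00&1.16&1.28\\
\sinh\xi_0\le&1.50&1.85&2.15&2.52
\end{array}
\]
In each case $6A_\gamma^2/\sinh^2\xi_0>1.54$.

On $(m_0,1)$ it suffices to show $\int k_x^2\,\omega\,dx\ge1.51\int k^2\omega\,dx$, where $\omega=m^2P\tilde C$. Put $E(x)=\int_0^xe^{-y^2/2}dy$. The functions $\tilde C\psi e^{x^2/2}$ and $\tilde Ce^{x^2/2}$ are nonincreasing, so $\tilde C/m\le E'/E$. Also $\tilde CP_m/P\le\gamma m=\psi'/\psi$. Hence
\[
-\omega'/\omega\ge x-2E'/E .
\]
The function $\phi=(x^2-x_0^2)/E$ is positive and increasing for $x>x_0$. With $t=x^2-5/4$,
\[
-\frac{(\omega\phi')'}{\omega\phi}\ \ge\ 2+\frac1{2t}-\frac{2xE'}E\ \ge\ 2+\frac1{2t}-2e^{-5/12-t/3}\ \ge\ 1.51 .
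\]
The second step is Jensen's inequality, applied to $E/(xE')=\int_0^1e^{x^2(1-y^2)/2}dy$. For the last step,
\[
0.49+\frac1{2t}\ge\frac{0.989}{\sqrt t},\qquad 2e^{-5/12-t/3}\le\frac{0.980}{\sqrt t}.
\]
Now expand $\int(k_x-k\phi'/\phi)^2\omega\,dx\ge0$ on a bounded interval and integrate by parts. The boundary term at the right end has the favorable sign because $\phi'>0$. This proves the claim.\done

\noindent\emph{Proof of Lemma \ref{unique}.}

\emph{Step 1: an identity.}
Take two layers at the same temperature $\theta\ge0$, and let $\delta$ denote the first minus the second at equal $(\tau,m)$. By Lemma \ref{bounds} and Eq.~(\ref{comp}), $C_1\asymp C_2$. In this proof put
\[
C=\sqrt{C_1C_2},\qquad P=\tfrac12(P_1+P_2),\qquad w_i=\frac{P_i}{2P},\qquad
\langle\phi\rangle=\int\phi P,\qquad\|\phi\|^2=\langle\phi^2\rangle .
\]
Let $Y$ be the even solution of $-Y_{mm}=\delta(P/C)$ with $Y(1)=0$, and define
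\[
\eta=\frac{\delta C}C,\qquad f=\frac Y{CP},\qquad v=\frac{Y_m}P,\qquad g=Cv_m,
\]
\[
\kappa=\sum_iw_i\gamma_iC_i,\qquad d=\sum_iw_ip_i\Big(\frac C{C_i}-\frac{C_i}C\Big).
\]
Then $\int Y=\delta G/4$. Equation (\ref{meq}) gives
\[
Y_\tau=\tfrac12\delta U,\qquad Y_\tau+\tfrac12C^2Y_{mm}=\eta CP,\qquad
(\eta/C)_\tau=\tfrac12\delta C_{mm}+\delta\gamma .
\]

Put $\mathfrak l=1-\log(1-m)$. By Lemma \ref{bounds} and Eq.~(\ref{Pmono}),
\begin{equation}\label{size}
|\eta|\lesssim1,\qquad|g|\lesssim\mathfrak l,\qquad|v|\lesssim\ell\,\mathfrak l,\qquad
|f|\lesssim\ell^2\mathfrak l,\qquad P\lesssim\ell\,(1-m)^{-1/2}.
\end{equation}
We integrate by parts on $[0,m_1]$ and let $m_1\to1$. The boundary terms are $O(CP\mathfrak l^2)$, and they vanish by Eq.~(\ref{edge}). For $L=\langle\eta f\rangle$ and $\mathcal D=\frac12\|v\|^2=-\frac12\langle gf\rangle$ we obtain
\begin{equation}\label{LN}
L'=\|\eta\|^2+\tfrac14\,\delta\gamma\,\delta G,\qquad
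\mathcal D'=\big\langle-\eta g+\tfrac12g^2+\tfrac12dvg-\tfrac12\kappa v^2\big\rangle .
\end{equation}
By Eq.~(\ref{marg}), $\delta\gamma\,\delta G\ge0$. Also $L(0^+)=0$, so $L\ge0$.

Put $I=\tau^{-3/2}(L+\mathcal D)$. It is nonnegative, and by Eq.~(\ref{size}) it is bounded for $\tau\ge\theta^2$. Once $\tau$ exceeds both values of $\tau_0$, we have $\delta G=0$, and completing a square in Eq.~(\ref{LN}) gives
\begin{equation}\label{I}
\tau^{3/2}I'=\Big\|\eta-\frac g2-\frac{3f}{4\tau}\Big\|^2+\frac{\mathcal Q}4,\qquad
\mathcal Q=\|g\|^2-2\langle\kappa v^2\rangle+2\langle dvg\rangle-\frac{9\|f\|^2}{4\tau^2}.
\end{equation}

\emph{Step 2: positivity for nearby layers.}
Consider a sequence of such pairs, with $\theta\to0$, in which both members converge to the same zero-temperature layer. We claim that at $\tau=1$, far enough along the sequence,
\begin{equation}\label{coer}
\mathcal Q\ge c\|g\|^2,\qquad \|v\|+\|f\|\le M\|g\| .
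\end{equation}

We first control the region near $m=1$. In the limit $C\ge\tilde C$, and $\tilde C/(1-m)\to\infty$. By concavity, for any $M_1$ there is $m_1<1$ such that eventually $C\ge M_1(1-m)$ on $[m_1,1)$. By Eq.~(\ref{Pmono}), $-((1-m)P)_m\ge P/2$. This yields the Hardy inequality
\[
\int_{m_1}^1(k-k(m_1))^2P\le16M_1^{-2}\int_{m_1}^1C^2k_m^2P .
\]
Consequently, functions bounded in $L^2(m^2P)$ and in the energy of Eq.~(\ref{poinc}) have asymptotically negligible mass near $m=1$. By Rellich's theorem and lower semicontinuity, Eq.~(\ref{poinc}) eventually holds for the pair $(C,P)$ with the constant $\Lambda=1.505$. Since $d$ is bounded and tends to zero locally uniformly, and $v(0)=0$, the same argument gives $\|dv\|=o(1)\|g\|$.

For an odd function $\phi=mk$, integration by parts gives
\begin{equation}\label{gs}
\|C\phi_m\|^2=\int C^2k_m^2m^2P+\langle W\phi^2\rangle,\qquad W=-\frac{(C^2P)_m}{mP}.
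\end{equation}
Using $n_i\ge2\gamma_im$ and $p_i\le\gamma_im$,
\[
W=\sum_i\frac{C^2(n_i-w_ip_i)}{mC_i}\ge\gamma_1C_2(2-w_1)+\gamma_2C_1(2-w_2)=3\kappa+o(1),
\]
uniformly in $m$. In particular $W\ge0$.

The constraint $\int Y=0$ says that $\langle mv\rangle=0$. So Eqs.~(\ref{poinc}) and (\ref{gs}) apply to $v$ and give
\begin{equation}\label{two}
\|g\|^2-2\langle\kappa v^2\rangle\ge\max\big\{\Lambda\|v\|^2,\ \tfrac13\|g\|^2\big\}-o(1)\|v\|^2 .
\end{equation}
Next let $\phi(m)=\int_0^mf/C$. For every constant $c$ we have $\|f\|^2=-\langle v\,(\phi-cm)\rangle$. By Eqs.~(\ref{poinc}) and (\ref{gs}), $\inf_c\|\phi-cm\|^2\le\|f\|^2/\Lambda$. Hence $\|f\|^2\le\|v\|^2/\Lambda$. Since $\Lambda>3/2$, this bound and Eq.~(\ref{two}) imply Eq.~(\ref{coer}).

\emph{Step 3: rigidity.}
Suppose that, for a given pair, Eq.~(\ref{coer}) holds with fixed constants after rescaling any sufficiently large $\tau$ to $1$. Then Eq.~(\ref{I}) gives $\tau I'\ge cI$ for large $\tau$. Since $I$ is bounded and nonnegative, it vanishes there. Equation (\ref{LN}) now gives $\eta\equiv0$, hence $\gamma_1=\gamma_2$. Also $v=0$, so $P_1=P_2$ for large $\tau$, and then for all $\tau$ by uniqueness for Eq.~(\ref{layer}).

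Apply this to a zero-temperature layer and its rescaling by $\epsilon$. If $\epsilon$ is close enough to $1$, the hypothesis holds at all $\tau$. Otherwise compactness would produce a sequence contradicting Step 2. Thus every zero-temperature layer is invariant under all rescalings. It has the form
\[
\gamma=\gamma_*/\sqrt\tau,\qquad C=c_*(m)/\sqrt\tau,\qquad U''+2U/c_*^2=0,
\]
with $U>0$ independent of $\tau$.

For two such layers, the functions $c_*$ are ordered by Eq.~(\ref{comp}). The Wronskian of the two functions $U$ vanishes at $m=0$ by parity. It vanishes at $m=1$ by Eq.~(\ref{edge}), because $\tilde C/(1-m)\to\infty$ makes $P$ grow more slowly than any power of $1/(1-m)$. Sturm's comparison identity forces the two functions $c_*$ to coincide. Then $\gamma_*$ and $U$ coincide as well, using $G'=1$. So there is at most one zero-temperature layer.

Finally, take two layers with $\theta=1$. Their rescalings with $\epsilon\to\infty$ converge to this same zero-temperature layer. Step 2 gives the hypothesis of Step 3, and the two layers are equal.\done

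\section{Convergence to the layer}

We prove Theorem \ref{univ} and Eq.~(\ref{key}). In this Appendix we replace $S$ by $2S$ and $H$ by $4H$. The spins then take the values $0,\pm2$, the coupling and $D$ are unchanged, and $T$, $u$ and $\Delta^2$ are multiplied by $4$. Adjacent spin values have equal energy at the thresholds $x=2D\mu$, with $\mu=\pm1$.

Use the time $\tau=u-t$. Let $X$ start from zero at $\tau=u+\Delta^2\ge c$, with $\gamma=0$ for $\tau>u$. Let $P$ be the density of $X$, and put
\[
\ell=T+\sqrt\tau,\qquad G=\E\mathcal V,\qquad \chi(\tau)=\int_0^\tau\gamma,\qquad
\mathfrak S=u-\operatorname{supp}\zeta .
\]
By Lemma \ref{basic},
\begin{equation}\label{onS}
G=\tau,\qquad G'=\E C^2\le1,\qquad \E C=\chi\qquad\text{on }\mathfrak S .
\end{equation}

\emph{Step 1: the drift is small.}
The function $\chi$ is linear between points of $\mathfrak S$ and constant beyond the last one. So $\chi\le1$, and $\gamma\le\min\{\beta,1/\tau\}\lesssim\ell^{-2}$. For $\tau\le c/2$ we have $P\le M$.

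The variance $\mathcal V$ is at least the distance from $m$ to $\{0,\pm2\}$. Split $\E C=\int_{-2}^2P\,dm$ according to whether this distance is below $\tau^{1/3}$. For $\tau\in\mathfrak S$ with $\tau\le c/2$, the Cauchy--Schwarz inequality gives
\[
\chi\le M\tau^{1/3}+\tau^{-1/6}(G\,\E C^2)^{1/2}\le M\tau^{1/3}.
\]
The bound $\chi\le M\tau^{1/3}$ extends to all $\tau$ by concavity. Fix a small $\tau_1\le c/2$ such that $\chi(\tau_1)$ is a small fraction of $D$.

\emph{Step 2: each threshold behaves as an Ising spin.}
Put $y=x-2D\mu+\mu\chi(\tau)$ and $\hat m=m-\mu$. In this moving frame, $\Phi-\mu x$ (up to a function of $\tau$) and $P$ solve the differential equations (\ref{layer}). Let $\Phi^\circ$ and $P^\circ$ be the solutions of Lemma \ref{cross} with $\theta=T$ and the same $\gamma$. We claim that for $\tau\le\tau_1$ and $|y|\le2D$,
\begin{equation}\label{loc}
|\hat m-m^\circ|+|C-C^\circ|+|\mathcal V-(1-m^{\circ2})|\le Me^{-c/\ell}.
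\end{equation}

The difference of the two functions $\Phi$ solves a linear equation with drift $\gamma(\hat m+m^\circ)/2$, whose total displacement is $O(\chi)$. Its initial value is $O(e^{-c/T})$ on $|y|\le3D$ and grows at most linearly. It is therefore $O(e^{-c/\ell})$ on $|y|\le5D/2$. Since $\gamma\lesssim\ell^{-2}$, parabolic estimates bound the spatial derivatives of both functions by powers of $1/\ell$. Interpolation gives the first two bounds in Eq.~(\ref{loc}). The third follows because $(S-\mu)^2=1$ except with conditional probability $O(e^{-c/\ell})$. In the same way, outside the two windows $|y|\le D/2$ the spin is almost determined, and $C+\mathcal V\le Me^{-c/\ell}$.

Next we claim that, for $\tau\le\tau_1$ and $|y|\le D/2$,
\begin{equation}\label{ploc}
|P_y/P-p^\circ|\le M .
\end{equation}
By the Feynman--Kac formula, $Pe^{-\gamma\Phi}$ is a Gaussian kernel times the Brownian bridge average of $\exp(-\int\Phi\,d\gamma)$. Since $\Phi$ is convex in $x$, this function is log-concave \cite{Prekopa}. The same formula gives $|P_y/P|\le M(1+|y|)$ at $\tau_1$.

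Hence $\varpi=\gamma\hat m-P_y/P$ is increasing in $y$. The difference $\varpi-\varpi^\circ=:\Theta$ solves
\[
\dot\Theta=\tfrac12\Theta_{yy}-\varpi^\circ\Theta_y-\varpi_y\Theta+(\hat m-m^\circ)\dot\gamma .
\]
The zeroth order term is a killing term. The drift $-\varpi^\circ$ points toward the origin, so the modulus of the associated diffusion is stochastically dominated by that of a Brownian motion. By Eq.~(\ref{loc}),
\[
|\Theta|\le M+M\int_0^{\tau_1}e^{-c/\ell}\,|d\gamma|\le M,
\]
where the last step uses $\gamma\lesssim\ell^{-2}$. This proves Eq.~(\ref{ploc}).

\emph{Step 3: the support meets every scale.}
Let $A=C^\circ(\tau,0)\gtrsim1/\ell$, and let $\Pi(\tau)$ be the sum of the values of $P$ at the two points $y=0$. The function $C^\circ$ is log-concave in $y$, with mass $2$ and maximum $A$. So $C^\circ\lesssim Ae^{-cA|y|}$. Also
\[
1\le P^\circ/P^\circ(\tau,0)\le\sqrt{A/C^\circ},\qquad 1-m^{\circ2}\le2C^\circ/A .
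\]
Together with Eqs.~(\ref{loc}) and (\ref{ploc}), these bounds give, for small $\ell$ and up to additive errors $O(e^{-c/\ell})$,
\begin{equation}\label{three}
\E C^2\asymp A\Pi,\qquad \E C\asymp\Pi,\qquad G\asymp\Pi/A .
\end{equation}
By Eq.~(\ref{onS}), at points of $\mathfrak S$ with small $\ell$ we have $\Pi,\chi\lesssim\ell$. If in addition $\tau\ge T^2$, then $\Pi\gtrsim\sqrt\tau$. At the smallest point of $\mathfrak S$ we have $\chi=\beta\tau\le1$, so $\ell$ is small there, and $\beta\tau\lesssim\ell$ shows that this point is $O(T^2)$.

Let $\tau_a\in\mathfrak S$ be small, and suppose that it is followed by a gap ending at $\tau_b$. If $\tau_b$ exceeded a fixed small constant, or if there were no further point, $\gamma$ would be bounded for $\tau>\tau_a$. The Gaussian lower bound for diffusions with bounded drift \cite{Aronson} would give $\Pi(\tau_a)\ge c$, which contradicts $\Pi\lesssim\ell$.

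So $\tau_b$ is small. If $\tau_b\ge2(\tau_a+T^2)$, then $\gamma\le\chi(\tau_b)/\tau_b\lesssim\tau_b^{-1/2}$ on the gap. The same lower bound on the scale $\sqrt{\tau_b}$, with Eq.~(\ref{ploc}), gives $\Pi(\tau_a)\gtrsim\Pi(\tau_b)\gtrsim\sqrt{\tau_b}$. In either case $\tau_b\lesssim\tau_a+T^2$.

Thus $\mathfrak S$ meets $[\tau,M\ell^2]$ for every small $\tau$. Since $\chi$ and $G$ are increasing, we obtain $\chi\lesssim\ell$ and $G\lesssim\ell^2$. Hence $\gamma\lesssim1/\ell$, $A\asymp1/\ell$ and $\Pi\lesssim\ell$ for all small $\tau$.

\emph{Step 4: the limit is a layer.}
Take any sequence of states as in the theorem, with $T\to0$. Rescale with $\epsilon=T$, and add the densities of the two windows. By Steps 2 and 3, along a subsequence $\gamma$, $P$ and $\mathfrak S$ converge locally. The limit solves Eq.~(\ref{layer}) with $\theta=1$. The exponential bounds of Step 3 justify passing to the limit in $G$ and $G'$. So $G=\tau$ and $G'\le1$ on the limiting set $\mathfrak S_\infty$, which is unbounded. In particular $P>0$.

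After normalization at one point, the rescaled $P^\circ$ also converges along a subsequence, because $0\le\partial_\tau\log P^\circ(\tau,0)\le\gamma A$. By Eq.~(\ref{ploc}), its limit has the same logarithmic derivative as $P$. Both solve the same equation, so they are proportional. Hence $P$ is even and $0\le p\le\gamma m$.

On a gap of $\mathfrak S_\infty$, Lemma \ref{cross} implies that $G'$ is at most the larger of its endpoint values, so $G'\le1$. Its mean over the gap is $1$. Therefore $G=\tau$ for all $\tau\ge\tau_0=\min\mathfrak S_\infty$. On $(0,\tau_0)$ we have $\gamma=1$ and $G''>0$, so $G'<1$ and $G>\tau$. The limit is thus a layer.

By Lemma \ref{unique}, this layer does not depend on the sequence. Its function $\gamma\asymp1/\ell$ takes infinitely many values, so the states are glasses for small $T$. We pass to the limit in Eq.~(\ref{entropy}) by dominated convergence and return to the original temperature. This gives $s/T^2\to\sigma$, where
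\begin{equation}\label{sigma}
\frac\sigma{16}=\int_{\mathbb R}\mathcal S_0(y)\,P(\tau_0,y)\,dy-\frac{\tau_0^2}4,\qquad
\mathcal S_0(y)=\log(2\cosh y)-y\tanh y .
\end{equation}
This proves the first assertion of Theorem \ref{univ}. For fixed $\Delta>0$ it applies to every state, which gives the bound on the latent heat. The statement about $D_c$ follows from Eq.~(\ref{CC}).

\emph{Step 5: proof of Eq.~(\ref{key}).}
At $\tau_0$ the layer satisfies
\[
\int_{\mathbb R}P\operatorname{sech}^4y\,dy=1,\qquad\int_{\mathbb R}P\operatorname{sech}^2y\,dy=\tau_0 .
\]
The function $P$ is strictly increasing in $|y|$, since the equation for $p$ has the positive source $\gamma nC$. Comparison with a constant function gives $\tau_0\ge3/2$, and Lemma \ref{bounds} gives $\tau_0\le2$.

Put $b_0=\frac34(\frac74-\frac{\pi^2}6)<0.08$ and
\[
\omega(y)=\mathcal S_0(y)-\tfrac78\operatorname{sech}^2y+b_0\operatorname{sech}^4y .
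\]
Since $\int\mathcal S_0=\pi^2/6$, we have $\int\omega=0$. With $m=\tanh y$,
\[
\mathcal S_0=\log2-\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)} .
\]
So $\mathcal S_0/(1-m^2)$ is a power series in $m^2$ with positive coefficients, and its $m^2$ coefficient is $\log2-\frac12>b_0$. Hence $\omega\cosh^2y$ increases with $|y|$, and $\omega$ changes sign once, from negative to positive. It follows that $\int\omega P>0$. For $3/2\le\tau_0\le2$ we conclude that
\[
\frac\sigma{16}>\frac78\tau_0-b_0-\frac{\tau_0^2}4\ge\frac34-b_0=\frac{\pi^2}8-\frac9{16},
\]
which is Eq.~(\ref{key}).\done

\end{document}
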